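\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dm}{\hat D^{(m)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oracle Weights and Sharp Recovery Thresholds for Federated One-Shot Ensemble Clustering under Sub-Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions that cannot pool their records can cluster them jointly by combining distance matrices built from local models. We study this problem in the additive sub-Gaussian model that Duan et al.\ (2024) used to analyze the FONT algorithm, with $N$ subjects, $M$ sites and a fixed number of clusters of comparable size. We propose minimum-norm weights which, like FONT, are invariant to the scale of each local matrix. Under arbitrary dependence between sites, their accuracy is within a factor $1-O_P(\sqrt{\log M}/s)$ of the best nonnegative weights in hindsight, where $s$ is the signal-to-noise ratio. This remainder is optimal for $s\le c\sqrt N$. In terms of the error size $\tau$ and the dependence parameter $\rho$, a low-rank version is consistent when $s\gg\sqrt{\log M}+\min\{\tau,\sqrt N,N\sqrt{\rho/M}\}$. For separated clusters, we recover every label when $s\gg\sqrt{\log M}+(N\log N)^{1/4}+\min\{\sqrt{N\log N},N\sqrt{\rho/M}\}$. If $M$ is at most polynomial in $N$, $N^{c}\le\tau\le N$ and $\rho\ge2$, no scale-invariant procedure improves the order of either threshold. We also show that the consistency theorem for FONT does not hold as stated.
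\end{abstract}

\section{Introduction}

Clustering is widely used to find subgroups of patients, and the subgroups are more useful when several health systems share them. Records usually cannot leave the system that holds them, and labels fitted at different sites cannot be compared directly. A joint analysis must therefore work with summaries that do not depend on how each site names its clusters.

One approach clusters the local cluster centers \cite{dennis}. The FONT algorithm of Duan, Xiong, Liu, Liao and Cai \cite{duan} instead turns each of the $M$ local models into a distance matrix on all $N$ subjects. It averages the normalized matrices, with weights taken from the leading eigenvector of their agreement matrix. The main theorem of \cite{duan} concerns identically distributed sub-Gaussian errors with concentrated norms. Let $s$ be the signal-to-noise ratio, $\tau$ the size of the errors and $\rho$ a measure of their cross-covariances. The theorem asserts that the weights align with the accuracies of the local models, and that the average aligns with the true distance matrix, provided that $M,N\to\infty$ and
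\begin{equation}\label{eq:old}
s\gg\log N+\tau\sqrt{\rho/M},\qquad \rho=o(M),\qquad M=o(N^2).
\end{equation}
It does not say whether the weights are optimal, whether (\ref{eq:old}) is necessary, or when all labels can be recovered.

Spectral weights of this kind were used for classifiers by Parisi et al.\ \cite{parisi}, and for distance matrices by Ma, Sun and Zou \cite{ma}, whose analysis is the closest to that of \cite{duan}. Other guarantees for unsupervised ensembles also restrict the dependence. Dror et al.\ \cite{dror} assume uncorrelated deviations in regression, and Zhang et al.\ \cite{zhang} prove consistency for independent and identically distributed base clusterings. Choosing weights by minimizing a norm is an old idea, found in beamforming \cite{capon} and maximin aggregation \cite{magging}. Related min--max criteria are used for kernel and ensemble clustering in \cite{bang,zhang}. Optimal oracle inequalities for convex aggregation are known when labeled data are available \cite{tsybakov}.

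In this paper, we propose {\bf MI}nimum-{\bf N}orm ensemble clus{\bf T}ering (MINT), which has the same inputs as FONT. For a fixed number of clusters of comparable size, we improve on the theorem of \cite{duan} in three ways. First, for sub-Gaussian errors with arbitrary dependence, the condition $s\gg\sqrt{\log M}$ suffices to estimate the relative accuracies of the local models and to match the best nonnegative weights in hindsight. Second, for centered errors, we replace (\ref{eq:old}) by a threshold that requires neither $\rho=o(M)$ nor identical distributions. Third, if the clusters are also separated, we obtain a threshold for recovering every label. Both thresholds have optimal order among scale-invariant procedures when $M$ is at most polynomial in $N$, $N^c\le\tau\le N$ and $\rho\ge2$. A change of weights is necessary: in an example satisfying all the stated assumptions of \cite{duan}, the output of FONT is asymptotically orthogonal to the truth.

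Section \ref{sec:method} presents the model, the algorithm and the theorems. Section \ref{sec:compare} compares them with the guarantee for FONT, and Section \ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

\section{Method}\label{sec:method}

\subsection{Problem set-up}

For matrices we write $\ip AB=\mathrm{tr}(A^\top B)$, with Frobenius norm $\|A\|_F$ and angle $\angle(A,B)$. A cosine involving the zero matrix is taken to be zero. The operator norm is $\|A\|$, the $N\times N$ matrix of ones is $J$, and $[A]_r$ is a best approximation to $A$ of rank at most $r$, obtained by truncating the spectrum. We use the norms
\[
\|A\|_{(r)}=\|[A]_r\|_F=\max\{\ip AX:\ \mathrm{rank}\,X\le r,\ \|X\|_F\le1\}\le\sqrt r\,\|A\|,
\]
which equal $\|A\|_F$ for $r\ge N$. A random variable $\xi$ is $v$-sub-Gaussian if $\E e^{t\xi}\le e^{t^2v^2/2}$ for all $t$; in particular it is centered. A random matrix $Z$ is $v$-sub-Gaussian if $\ip ZA$ is so whenever $\|A\|_F=1$. Limits are taken as $N\to\infty$, and $a\gg b$ means $b=o(a)$.

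Subject $i$ has an unknown label $y_i\in[K]$, and cluster $k$ has a parameter $\beta_k$. For a distance $d$, the target is the nonzero matrix $D_{ij}=d(\beta_{y_i},\beta_{y_j})$, whose rank is at most $K$. Throughout, $K$ is fixed and every cluster has at least $\alpha N$ members, for a constant $\alpha>0$. If $D_{\max}$ is the largest entry of $D$, then
\begin{equation}\label{eq:anchor}
\alpha ND_{\max}\le\|D\|_F\le ND_{\max},\qquad \ip DJ\ge\|D\|_F^2/D_{\max}\ge\alpha N\|D\|_F.
\end{equation}

As in \cite{duan}, each of $M\ge2$ local models is applied to all subjects and yields a symmetric estimate $\Dm$ of $D$. Its accuracy is $w_m=\cos\angle(\Dm,D)$. We consider two conditions on the errors, and in both we put $s=\|D\|_F/\sigma$.
\begin{itemize}
\item[(A)] $\Dm=\bar D+Z_m$, where $\bar D$ is deterministic, $\ip{\bar D}D\ge\alpha\|D\|_F^2$ and $\ip{\bar D}J\ge\alpha N\|D\|_F$. For each $m$, the two scalars $\ip{Z_m}D/\|D\|_F$ and $\ip{Z_m}J/N$ are $\sigma$-sub-Gaussian.
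\item[(B)] $\Dm=D+Z_m$, and each $Z_m$ is $\sigma$-sub-Gaussian.
\end{itemize}
Condition (B) is part of the assumptions of \cite{duan}, and it implies (A) by (\ref{eq:anchor}). Condition (A) also allows a bias common to the sites. Neither condition restricts the joint law of the errors. Following \cite{duan}, we set
\[
\Omega_{jk}=\E\,\mathrm{vec}(Z_j)\mathrm{vec}(Z_k)^\top,\qquad \rho_{jk}=\|\Omega_{jk}\|/\sigma^2,\qquad \rho=\|(\rho_{jk})_{j,k\le M}\|.
\]
We let $\tau$ be any sequence with $\|Z_1\|_F=O_P(\sigma\tau)$. The sequence $\tau_N$ of \cite{duan} has this property.

A procedure is \emph{scale-invariant} if its output is unchanged when each $\Dm$ is multiplied by its own positive number. FONT is scale-invariant, and so is MINT. Its guarantees therefore remain valid when sites report distances in different, unknown units.

\subsection{MINT algorithm}

The best weights depend on the unobserved products $\ip{\Dm}D$. Under (A), these are nearly proportional to the observed sums $\ip{\Dm}J$. After dividing each matrix by its sum, all convex combinations have almost the same inner product with $D$. The one with the smallest norm then has almost the smallest angle with $D$. Accordingly, define
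\begin{equation}\label{eq:weights}
V_m=\frac{\Dm}{\ip{\Dm}J},\qquad V_a=\sum_{m=1}^Ma_mV_m,\qquad \hat a(r)\in\mathop{\rm arg\,min}_{a\in\Delta}\|V_a\|_{(r)},
\end{equation}
where $\Delta$ is the probability simplex, and $V_m=0$ if the denominator is not positive. This is a convex program, and for $r=N$ it is a quadratic program.

To obtain labels we use a spectral start \cite{lei} followed by refinement in the style of Lloyd's algorithm \cite{lu}. Let $\mathrm{KM}(A)$ find $K$ centers whose $K$-means cost for the rows of $A$ is within a constant factor $\omega$ of the minimum \cite{kanungo}, assign each row to a nearest center, and return the $N\times K$ membership matrix.

\begin{algorithm}[H]
\caption{Minimum-norm ensemble clustering}
\textbf{Input} Local distance matrices $\hat D^{(1)},\dots,\hat D^{(M)}$; number of clusters $K$.\\
\textbf{Output} Accuracy scores $\hat w$; consensus matrices $\widetilde D$ and $\widetilde D_K$; labels $\tilde y$.
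\begin{algorithmic}[1]
\State Set $\hat w_m=\cos\angle(\Dm,J)$ for $m\in[M]$.
\State Solve (\ref{eq:weights}), and set $\widetilde D=V_{\hat a(N)}$ and $\widetilde D_K=[V_{\hat a(2K)}]_K$.
\State Set $\bar V=M^{-1}\sum_mV_m$ and $\hat Y=\mathrm{KM}([\bar V]_K)$.
\State Repeat $\hat Y\leftarrow\mathrm{KM}(\bar V\hat Y)$ a total of $\lceil\log_2N\rceil$ times, and read $\tilde y$ from $\hat Y$.
\end{algorithmic}
\end{algorithm}

All steps run at the analytical center, so the communication is that of FONT. Unlike FONT, the algorithm uses different vectors for scoring the models and for combining them. An accurate model can receive little weight if its error repeats those of other models.

\subsection{Theoretical justification of the minimum-norm weights}

Below, $C$ and $c$ are positive constants that depend only on the quantities declared fixed.

\begin{thm}\label{thm:oracle}
Let $\delta\in(0,1)$ and $\epsilon=\sqrt{2\log(4M/\delta)}/(\alpha s)$.
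\begin{enumerate}
\item Suppose that (A) holds and $\epsilon\le1/4$. With probability at least $1-\delta$, we have $\cos\angle(\hat w,w)\ge1-16\epsilon^2$ and
\[
\cos\angle(\widetilde D,D)\ge(1-4\epsilon)\max_{b\in\Delta}\cos\angle\Big(\sum_mb_m\Dm,D\Big).
\]
\item Let $K=2$, $\alpha=1/4$, $M\ge3$ and $0<s_0\le c\sqrt N$. For every estimator $\check D$, there are instances satisfying (B), with identically distributed errors and $s_0\le s\le2s_0$, in which one of the local matrices equals $D$ almost surely, and yet
\[
\cos\angle(\check D,D)\le1-c\min\{1,\sqrt{\log M}/s\}
\]
with probability at least $1/2-o(1)$.
\end{enumerate}
\end{thm}

The weights $b$ in Part 1 may depend on $D$ and on the realized errors. Thus, when $s\gg\sqrt{\log M}$, the matrix $\widetilde D$ is consistent in angle if and only if some nonnegative weighting is. It is asymptotically at least as accurate as FONT, the plain average and the best local model. The scores $\hat w$ are consistent with no condition on $\tau$ or $\rho$. Part 2 shows that, for $s\le c\sqrt N$, no estimator has a remainder of smaller order, even if it is not a weighted average.

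\begin{remark}
Condition (A) covers misclassification. Suppose that each model uses the true $\beta_k$ and labels the subjects independently, according to a common confusion matrix with diagonal entries at least a constant $p_0>0$. The dependence between models is arbitrary. Then $\bar D=\E\Dm\ge p_0^2D$ entrywise, and changing one label changes each scalar in (A) by at most $CD_{\max}$. By the bounded differences inequality, (A) holds with $p_0^2\alpha$ in place of $\alpha$ and with $s\asymp\sqrt N$. The remainder is then $O_P(\sqrt{\log M/N})$.
\end{remark}

We next give explicit conditions for recovery. Write $Z_a=\sum_ma_mZ_m$.

\begin{thm}\label{thm:upper}
Suppose that (B) holds.
\begin{enumerate}
\item If $\epsilon\le1/4$, then with probability at least $1-\delta$,
\[
\angle(\widetilde D,D)\le C\Big(\min_{a\in\Delta}\frac{\|Z_a\|_F}{\|D\|_F}+\sqrt\epsilon\Big),\qquad
\angle(\widetilde D_K,D)\le C\Big(\min_{a\in\Delta}\frac{\|Z_a\|}{\|D\|_F}+\sqrt\epsilon\Big).
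\]
In particular, $\cos\angle(\hat w,w)\to1$ and $\cos\angle(\widetilde D_K,D)\to1$ in probability if
\begin{equation}\label{eq:cons}
s\gg\sqrt{\log M}+\min\big\{\tau,\ \sqrt N,\ N\sqrt{\rho/M}\big\}.
\end{equation}
\item Suppose also that $d(\beta_k,\beta_l)\ge\lambda D_{\max}$ for all $k\ne l$ and a constant $\lambda>0$. If
\begin{equation}\label{eq:exact}
s\gg\sqrt{\log M}+(N\log N)^{1/4}+\min\big\{\sqrt{N\log N},\ N\sqrt{\rho/M}\big\},
\end{equation}
then, with probability tending to one, $\tilde y=y$ up to a permutation of $[K]$.
\end{enumerate}
\end{thm}

The matching lower bounds hold even under the additional distributional assumptions of \cite{duan}. Let $\mathcal P(s_0,\tau,\rho_0)$ consist of the sequences of instances that satisfy (B) with $K=2$, $\alpha=1/4$, $s\ge s_0$ and $\rho\le\rho_0$, and whose errors are identically distributed with $\|Z_m\|_F=(1+o_P(1))\sigma\tau/4$.

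\begin{thm}\label{thm:lower}
Let $\rho_0\ge2$ and $N^{c_0}\le\tau\le N$ for a constant $c_0>0$.
\begin{enumerate}
\item If $s_0\ll\sqrt{\log N}+\min\{\tau,\sqrt N,N\sqrt{\rho_0/M}\}$, then every scale-invariant estimator $\check D$ has $\cos\angle(\check D,D)\le0.9$ with probability at least $1/2-o(1)$ on some member of $\mathcal P(s_0,\tau,\rho_0)$.
\item If $s_0\ll(N\log N)^{1/4}+\min\{\sqrt{N\log N},N\sqrt{\rho_0/M}\}$, then every scale-invariant procedure returns a wrong partition with probability at least $1/2-o(1)$ on some member of $\mathcal P(s_0,\tau,\rho_0)$.
\end{enumerate}
In each part, if $s_0$ is of smaller order than the minimum alone, the conclusion holds for all procedures.
\end{thm}

In this range, and for $\log M=O(\log N)$, Theorems \ref{thm:upper} and \ref{thm:lower} determine both thresholds up to constant factors, including the logarithms. If moreover $(N\log N)^{1/4}\le N\sqrt{\rho/M}\le\min\{\tau,\sqrt N\}$, the two thresholds have the same order. Recovering every label is then no harder, in the worst case, than estimating $D$ consistently.

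Finally, we allow corrupted sites. The program (\ref{eq:weights}) is sensitive to them, so we replace it by a median criterion in the spirit of \cite{rousseeuw}. Let $\widetilde D_{\rm med}$ maximize the $\lceil M/2\rceil$-th largest of $\ip{V_1}X,\dots,\ip{V_M}X$ over matrices $X$ with rank at most $K$ and $\|X\|_F=1$.

\begin{thm}\label{thm:robust}
Suppose that (B) holds with independent errors and $\E\|Z_m\|_F^2\le\sigma^2\tau^2$ for all $m$. An adversary who sees all the data replaces at most $\eta M$ local matrices, for a constant $\eta<1/2$. If $s\gg1+\min\{\tau,\sqrt N\}/\sqrt M$, then $\cos\angle(\widetilde D_{\rm med},D)\to1$ in probability.
\end{thm}

The corresponding statement in \cite{duan} allows a small fraction of matrices orthogonal to $D$. Theorem \ref{thm:robust} allows any fraction below one half of arbitrary matrices, but it assumes independence.

\section{Comparison with FONT}\label{sec:compare}

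FONT forms the matrix $G_{jk}=\cos\angle(\hat D^{(j)},\hat D^{(k)})$ and takes $u$ to be the entrywise absolute value of its leading unit eigenvector. It returns $\widetilde D_{\rm FONT}=\sum_mu_m\Dm/\|\Dm\|_F$. The parameter $\rho$ controls fixed linear combinations of the errors, but it does not control combinations whose coefficients depend on the errors.

\begin{prop}\label{prop:font}
Let $M\to\infty$ and $s\ll\tau\le N/2$. For any $D$ with $\|D\|_F=\sigma s$, there are identically distributed $\sigma$-sub-Gaussian errors with $\|Z_m\|_F=\sigma\tau$ and $\rho\le1$ such that, in probability,
\[
\cos\angle(u,w)\to4\sqrt5/9<1,\qquad \cos\angle(\widetilde D_{\rm FONT},D)\to0.
\]
\end{prop}

With $\tau=N/2$, $M=N$ and $s=N^{3/4}$, all the stated assumptions of \cite[Theorem 1]{duan} hold and both conclusions of its Part 1 fail. On the same example, $\hat w$, $\widetilde D$ and $\widetilde D_K$ are consistent.

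When $\tau\asymp N$, as for errors with entries of order $\sigma$, condition (\ref{eq:old}) implies (\ref{eq:cons}). The new threshold is smaller by a factor that can be as large as order $\sqrt N$. When $\tau\ll N$, condition (\ref{eq:old}) need not suffice for any method. For $\tau=\sqrt N$, $M=N$ and $\rho\le2$ it asks only for $s\gg\log N$, whereas Theorem \ref{thm:lower} rules out $s\ll\sqrt N$.

Under further assumptions, Part 1 of Theorem \ref{thm:upper} recovers and improves the term $\tau\sqrt{\rho/M}$. By Markov's inequality, the minimum in (\ref{eq:cons}) can be replaced by:
\begin{enumerate}
\item $\tau\sqrt{\rho/M}$, if $\mathrm{tr}\,\Omega_{jk}\le\rho_{jk}\sigma^2\tau^2$ for all $j,k$. Equal weights then give $\E\|Z_a\|_F^2\le\sigma^2\tau^2\rho/M$.
\item $\sqrt{N\rho/M}$ for jointly Gaussian errors, and $\sqrt{N/M}$ for independent errors. The average error is then sub-Gaussian with parameter $\sigma\sqrt{\rho/M}$ or $\sigma/\sqrt M$, and (F3) of the Appendix applies.
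\item $(\sum_m\tau_m^{-2})^{-1/2}$, for uncorrelated errors with $\E\|Z_m\|_F^2=\sigma^2\tau_m^2$. Here one takes $a_m\propto\tau_m^{-2}$.
\end{enumerate}
The algorithm does not need to know which case holds.

\section{Discussion}\label{sec:discussion}

We have shown that minimum-norm weights compete with the best nonnegative weights under sub-Gaussian errors with arbitrary dependence. We have also found the order of the signal that a scale-invariant procedure needs for consistency and for exact recovery, in the range stated after Theorem \ref{thm:lower}.

The additive model is an idealization. A nonnegative estimate with centered errors cannot split a true cluster, so systematic mislabeling is covered only by Part 1 of Theorem \ref{thm:oracle}. If sites have different biases, minimum-norm weights may favor those that blur the clusters most. Our lower bounds and Proposition \ref{prop:font} use matrices allowed by the additive model, which need not come from a clustering algorithm. They do not contradict the empirical findings of \cite{duan}, and we report no numerical comparison. Site-specific biases, the constants in the thresholds, and an efficient algorithm with the guarantee of Theorem \ref{thm:robust} are left for future work.

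\appendix
\section{Proofs}

We use the following standard facts \cite{blm,vershynin}.
\begin{itemize}
\item[(F1)] If $\xi$ is centered, $|\xi|\le b$ and $\E\xi^2\le\pi b^2$, then $\xi$ is $Cb/\sqrt{\log(1+1/\pi)}$-sub-Gaussian. Indeed, with $L=\log(1+1/\pi)$, convexity gives $\E e^{L\xi^2/b^2}\le1+\pi(e^L-1)=2$.
\item[(F2)] Sub-Gaussian parameters add under arbitrary sums, and their squares add under independent sums. Multiplication by an independent scalar bounded by $b$ multiplies the parameter by at most $b$.
\item[(F3)] The largest absolute value of $n\ge2$ variables, each $v$-sub-Gaussian, has second moment at most $Cv^2\log n$. Applied to a $1/4$-net of the sphere, this gives $\E\|Z\|^2\le Cv^2N$ for a $v$-sub-Gaussian $N\times N$ matrix.
\end{itemize}
Put $X_0=D/\|D\|_F$ and $\bar Z=M^{-1}\sum_mZ_m$. Under (B), every fixed matrix $A$ satisfies
\begin{equation}\label{eq:cov}
\E\ip{\bar Z}A^2\le\frac{\sigma^2}{M^2}\sum_{j,k}\rho_{jk}\|A\|_F^2\le\frac{\sigma^2\rho}M\|A\|_F^2.
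\end{equation}

\subsection{Proof of Theorem \ref{thm:oracle}, Part 1}

By a union bound, with probability at least $1-\delta$ all $2M$ scalars in (A) have absolute value at most $\epsilon\alpha\|D\|_F$. Call this event $\mathcal E$. On $\mathcal E$, the ratios $\ip{\Dm}D/\ip{\bar D}D$ and $\ip{\Dm}J/\ip{\bar D}J$ lie in $[1-\epsilon,1+\epsilon]$. Hence the numbers $t_m=\ip{V_m}{X_0}$ are positive, and
\[
t_{\min}/t_{\max}\ge(1-\epsilon)^2/(1+\epsilon)^2\ge1-4\epsilon.
\]
Since $w_m=Nt_m\hat w_m>0$, we have $0\le w_m-Nt_{\min}\hat w_m\le4\epsilon w_m$. The angle between $\hat w$ and $w$ is therefore acute with sine at most $4\epsilon$, which gives the first claim.

For any $r$ and $a\in\Delta$, the definition of $\hat a(r)$ gives
\begin{equation}\label{eq:basic}
\frac{\ip{V_{\hat a(r)}}{X_0}}{\|V_{\hat a(r)}\|_{(r)}}\ge\frac{t_{\min}}{\|V_a\|_{(r)}}\ge(1-4\epsilon)\frac{\ip{V_a}{X_0}}{\|V_a\|_{(r)}}.
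\end{equation}
On $\mathcal E$, every convex combination of the $\Dm$ is a positive multiple of some $V_a$. Taking $r=N$ proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Part 1.} Work on $\mathcal E$, with $\bar D=D$. For $a\in\Delta$, let $A=D+Z_a$ and $h=\ip A{X_0}\ge\|D\|_F/2$. A unit matrix $X$ of rank at most $r$ can be written as $xX_0+X'$, where $X'\perp X_0$, $\|X'\|_F^2=1-x^2$ and $\mathrm{rank}\,X'\le r+K$. Then $\ip AX=xh+\ip{Z_a}{X'}$, so the Cauchy--Schwarz inequality gives
\[
\|A\|_{(r)}^2\le h^2+\|Z_a\|_{(r+K)}^2.
\]
For $r\ge K$, the left side of (\ref{eq:basic}) lies in $(0,1]$; write it as $\cos\phi_r$ with $\phi_r\in[0,\pi/2)$. Since $A$ is a positive multiple of some $V_{a'}$, inequality (\ref{eq:basic}) and $(1+x)^{-1/2}\ge1-x/2$ yield
\begin{equation}\label{eq:phi}
1-\cos\phi_r\le4\epsilon+2\|Z_a\|_{(r+K)}^2/\|D\|_F^2.
\end{equation}
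As $\phi_N=\angle(\widetilde D,D)$, the first bound follows.

Now let $W=V_{\hat a(2K)}$, and let $\Pi$ be the orthogonal projection of $W$ onto the span of $D$ and $[W]_K$. This matrix has rank at most $2K$, so $\|\Pi\|_F\le\|W\|_{(2K)}$. Moreover,
\[
\frac{\ip\Pi{[W]_K}}{\|[W]_K\|_F}=\|W\|_{(K)}\ge\ip W{X_0}=\ip\Pi{X_0}.
\]
Both $D$ and $[W]_K$ thus make an angle at most $\phi_{2K}$ with $\Pi$, and $\angle(\widetilde D_K,D)\le2\phi_{2K}$. The second bound follows from (\ref{eq:phi}) and $\|Z_a\|_{(3K)}\le\sqrt{3K}\|Z_a\|$.

Finally, $\|Z_1\|=O_P(\sigma\min\{\tau,\sqrt N\})$ by the definition of $\tau$ and (F3), and $\E\|\bar Z\|_F^2\le\sigma^2N^2\rho/M$ by (\ref{eq:cov}). Under (\ref{eq:cons}), we get $\min_a\|Z_a\|=o_P(\|D\|_F)$, and $\epsilon\to0$ for each fixed $\delta$. Together with Part 1 of Theorem \ref{thm:oracle}, this proves consistency.

\medskip\noindent\emph{Part 2.} We need a familiar property of approximate $K$-means; compare \cite{lei}.

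\begin{lemma}\label{lem:km}
Suppose that row $i$ of $A$ is $\nu_{y_i}+\xi_i$, where $\|\nu_k-\nu_l\|_2\ge\Gamma$ for $k\ne l$ and $(1+\sqrt\omega)^2\sum_i\|\xi_i\|_2^2<\alpha N\Gamma^2/64$. After a permutation of its labels, $\mathrm{KM}(A)$ is correct on every $i$ with $\|\xi_i\|_2\le\Gamma/4$.
\end{lemma}

\begin{proof}
Let $g_i$ be the center assigned to row $i$. The cost is at most $\omega\sum_i\|\xi_i\|_2^2$, so $\sum_i\|g_i-\nu_{y_i}\|_2^2<\alpha N\Gamma^2/64$ by the triangle inequality. Hence each $\nu_k$ has a center within $\Gamma/8$. These $K$ centers are distinct, so there are no others. A row with $\|\xi_i\|_2\le\Gamma/4$ is within $3\Gamma/8$ of the center for its cluster and at least $5\Gamma/8$ from the rest.
\end{proof}

By (\ref{eq:anchor}), the variables $e_m=\ip{Z_m}J/\ip DJ$ are $1/(\alpha s)$-sub-Gaussian. With probability tending to one, $\max_m|e_m|\le1/2$, and then
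\[
\ip DJ\bar V=\mu D+E,\qquad \mu=\frac1M\sum_m\frac1{1+e_m}\ge\frac23,\qquad E=\bar Z-\frac1M\sum_m\frac{e_mZ_m}{1+e_m}.
\]
Let $Y$ be the true membership matrix, and define the norm $\|A\|_Y=\|A\|+\max_i\|(AY)_{i\cdot}\|_2$. The entries of $Z_mY$ are $\sigma\sqrt N$-sub-Gaussian, so $\E\|Z_m\|_Y^2\le C\sigma^2N\log N$ by (F3). The same bound holds for $\bar Z$ by convexity. Also $\|\bar Z\|_Y\le\|\bar Z\|_F+\|\bar ZY\|_F$, and both terms have second moment at most $\sigma^2N^2\rho/M$ by (\ref{eq:cov}). Lastly, $\E|e_m|\|Z_m\|_Y\le C\sigma\sqrt{N\log N}/s$ by Cauchy--Schwarz. Therefore
\[
\frac{\|E\|_Y}{\|D\|_F}=O_P\bigg(\frac{\min\{\sqrt{N\log N},N\sqrt{\rho/M}\}}s+\frac{\sqrt{N\log N}}{s^2}\bigg)=o_P(1).
\]

The remaining argument is deterministic and homogeneous in scale. Normalize $\|D\|_F=1$, so that $D_{\max}\ge1/N$, and assume that $\|E\|_Y$ is below a sufficiently small constant.

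Rows of $\mu D$ from clusters $k\ne l$ differ by at least $2\lambda/(3N)$ in each column belonging to cluster $k$. They are thus separated by $\Gamma_0=\frac23\lambda\sqrt{\alpha/N}$. The matrix $[\mu D+E]_K-\mu D$ has rank at most $2K$ and operator norm at most $2\|E\|$, so its squared Frobenius norm is at most $8K\|E\|^2$. By Lemma \ref{lem:km}, the initial labels have at most $128K\|E\|^2/\Gamma_0^2\le\alpha\lambda N/4$ errors.

Suppose that the current $\hat Y$, with its columns suitably ordered, has $n\le\alpha\lambda N/4$ errors. The rows of $D\hat Y$ are constant on true clusters. Their $k$-th entry is at most $nD_{\max}$ on cluster $k$ and at least $(\alpha N-n)\lambda D_{\max}$ on every other cluster. So the rows of $\mu D\hat Y$ from different clusters are separated by $\Gamma=\alpha\lambda/3$. Since $\|E\hat Y\|_F^2\le N\|E\|^2$, Lemma \ref{lem:km} applies to $(\mu D+E)\hat Y$. We may assume $\|E\|_Y\le\Gamma/16$. A subject that is mislabeled after the update must then have $\|(E(\hat Y-Y))_{i\cdot}\|_2>\Gamma/8$. As $\|\hat Y-Y\|_F^2=2n$, there are at most $128n\|E\|^2/\Gamma^2\le n/2$ such subjects. After $\lceil\log_2N\rceil$ updates no error remains. \qed

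\subsection{Proof of the lower bounds}

Take $\sigma=1$ and code the labels as $y\in\{\pm1\}^N$. Put
\[
\theta=s_0/N,\qquad J_0=J-I,\qquad Q=yy^\top-I,\qquad D=\theta(J_0-Q),
\]
and define $Q',D'$ in the same way from a second vector $y'$. With $\bar y=N^{-1}\sum_iy_i$, we have $\|D\|_F^2=2s_0^2(1-\bar y^2)$. Call $y$ balanced if $|\bar y|\le1/2$. In that case both clusters have at least $N/4$ members and $s_0\le s\le2s_0$.

In each construction $y$ is uniform, and exchanging $y$ and $y'$ preserves their joint law with the data. For scale-invariant procedures, it is enough that this holds with the normalized matrices $\Dm/\|\Dm\|_F$ as data. A procedure is then equally likely to succeed for $y$ and for $y'$. If, with probability $1-o(1)$, no output succeeds for both, the procedure fails for $y$ with probability at least $1/2-o(1)$. Since $y$ is balanced with probability $1-o(1)$, the same bound holds conditionally on some balanced value of $y$. The conditional law given that value is our instance. \emph{All properties of the errors below are checked conditionally on $y$}, and hold uniformly in $y$.

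We use two couplings. Since the errors are symmetric, it suffices to test them against symmetric matrices $A$ with $\|A\|_F=1$.

\emph{Independent flips.} Each coordinate of $y$ is flipped independently with probability $p\le1/2$, where $pN\to\infty$. Then $\E(Q'\mid y)=qQ$ with $q=(1-2p)^2$. Changing $y_i'$ changes $\ip{Q'}A$ by at most $4\sqrt N\|A_{i\cdot}\|_2$. By the bounded differences inequality, $Q'-qQ$ is $2\sqrt N$-sub-Gaussian. Unconditionally,
\[
\cos\angle(D,D')=\frac{1+(y^\top y'/N)^2-\bar y^2-\bar y'^2}{2\sqrt{(1-\bar y^2)(1-\bar y'^2)}}=1-2p(1-p)(1+o_P(1)).
\]
If a matrix has cosine above $1-p/5$ with both $D$ and $D'$, the triangle inequality for the normalized matrices gives $\cos\angle(D,D')>1-4p/5$. With probability $1-o(1)$ there is no such matrix.

\emph{One flip.} A single uniformly chosen coordinate $i_0$ is flipped, so $y$ and $y'$ define different partitions. The matrix $H=Q'-Q$ satisfies $\E(H\mid y)=-4Q/N$, $\|H\|_F^2\le8N$ and $\ip HA^2\le16N\|A_{i_0\cdot}\|_2^2$. In particular, $\E(\ip HA^2\mid y)\le16$. By (F1), both $H+4Q/N$ and $\xi H$, for an independent random sign $\xi$, are $C\sqrt{N/\log N}$-sub-Gaussian.

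\begin{proof}[Proof of Theorem \ref{thm:oracle}, Part 2]
Use independent flips with $p=c_1\min\{1,\sqrt{\log M}/s_0\}$, for a small constant $c_1$. Then $pN\to\infty$. Choose distinct sites $j,j'$ uniformly at random. They report $D$ and $D'$ respectively, and every other site reports
\[
\theta\{J_0-\kappa(Q+Q')\},\qquad \kappa=\frac{M-1-q}{(M-2)(1+q)}\le2.
\]
Exchanging $(y,j)$ with $(y',j')$ leaves the data unchanged. The errors are identically distributed, and
\[
Z_m=\theta(1-q)\chi_mQ-\theta\kappa_m(Q'-qQ),
\]
where $(\chi_m,\kappa_m)$ is $(0,0)$ for $m=j$, $(1,1)$ for $m=j'$, and $(-1/(M-2),\kappa)$ otherwise. The variable $\chi_m$ is centered, with $|\chi_m|\le1$ and $\E\chi_m^2\le2/M$. Since $1-q\le4p$, facts (F1) and (F2) bound the sub-Gaussian parameter of $Z_m$ by $Cps_0/\sqrt{\log M}+4s_0/\sqrt N$. This is at most one when $c_1$ and $c$ are small. Hence every estimator has cosine at most $1-p/5$ with probability at least $1/2-o(1)$ on some instance.
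\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $P_1,\dots,P_M$ be symmetric matrices with zero diagonal. Their entries above the diagonal are random signs times $\tau/(4\sqrt{N(N-1)})$, independent of each other and of everything else. Each $P_m$ is $1/2$-sub-Gaussian and has norm $\|P_m\|_F=\tau/4$.

In the four constructions below, the errors are identically distributed and have the form $Z_m=R_m+b_mP_m$. Here $(R_m,b_m)_{m\le M}$ is independent of $(P_m)_{m\le M}$, $0\le b_m\le3/2$, and $b_m\to1$ in probability. We check that $R_m$ is $o(1)$-sub-Gaussian and $\|R_m\|_F=o_P(\tau)$. For large $N$ this gives (B), the norm condition and $\rho_{mm}\le1$. For $j\ne k$, the matrix $\Omega_{jk}$ is the cross-covariance of $R_j$ and $R_k$. In each part of the theorem we use, for each $N$, the construction for the larger of the two summands.

\emph{(i) $s_0\ll\min\{\tau,\sqrt N,N\sqrt{\rho_0/M}\}$.} Use independent flips with $p=1/2$, and let
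\[
\Dm=\theta(J_0-Q-Q')+P_m.
\]
The data are symmetric in $y,y'$. The matrix $R_m=-\theta Q'$ is $2s_0/\sqrt N$-sub-Gaussian and has Frobenius norm at most $s_0$. The entries of $Q'$ above the diagonal are uncorrelated, so $\rho_{jk}\le2\theta^2$ for $j\ne k$. Thus $\rho\le1+2M\theta^2=1+o(\rho_0)\le\rho_0$.

\emph{(ii) $s_0\ll\sqrt{\log N}$.} Use the same coupling, and put $\pi=N^{-1/4}$. Independently for each site, let
\[
\Dm=\begin{cases}
\theta\{J_0-(1+\pi)(Q+Q')\}/(1-2\pi)+P_m&\text{with probability }1-2\pi,\\
\theta Q&\text{with probability }\pi,\\
\theta(1+1/\pi)Q'&\text{with probability }\pi.
\end{cases}
\]
After normalization this law is symmetric in $y,y'$. Given $(y,y')$, the matrices are independent with mean $D$, so the errors are uncorrelated and $\rho\le1$. Take $b_m$ to be the indicator of the first case. Then $R_m=\theta(\chi_1J_0+\chi_2Q+\chi_3Q')$, with centered coefficients independent of $y'$. The coefficients $\chi_1,\chi_2$ are bounded by $2$ and have second moments $O(\pi)$, while $|\chi_3|\le2/\pi$. By (F1) and (F2), the sub-Gaussian parameter of $R_m$ is
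\[
O\big(s_0/\sqrt{\log N}+s_0/(\pi\sqrt N)\big)=o(1).
\]
In the first case, which has probability tending to one, $\|R_m\|_F=O(s_0)=o(\tau)$. Since $1-p/5=0.9$, constructions (i) and (ii) prove Part 1.

\emph{(iii) $s_0\ll\min\{\sqrt{N\log N},N\sqrt{\rho_0/M}\}$.} Use one flip, and let
\[
\Dm=\theta\Big(J_0-\frac{Q+Q'}{2-4/N}\Big)+P_m,\qquad\text{so that}\qquad R_m=-\theta\,\frac{H+4Q/N}{2-4/N}.
\]
The data are symmetric in $y,y'$. The matrix $R_m$ is $Cs_0/\sqrt{N\log N}$-sub-Gaussian, and $\|R_m\|_F=O(s_0/\sqrt N)=o(\tau)$. Also $\rho\le1+16M\theta^2\le\rho_0$ for large $N$.

\emph{(iv) $s_0\ll L$, where $L=(N\log N)^{1/4}$.} Use one flip, and put $S=(D+D')/2$ and $T=(D-D')/2=\theta H/2$. With independent random signs $\xi_m$, let
\[
\Dm=(1+\xi_m/L)(S+\xi_mLT+P_m).
\]
Exchanging $y,y'$ and reversing all the signs $\xi_m$ leaves the normalized matrices unchanged. Since $S+T=D$, we have $b_m=1+\xi_m/L$ and $R_m=\xi_m(S/L+LT)$. The errors are uncorrelated, so $\rho\le1$. The sub-Gaussian parameter of $R_m$ is
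\[
O\big(s_0/L+Ls_0/\sqrt{N\log N}\big)=O(s_0/L)=o(1),
\]
and $\|R_m\|_F=O(s_0/L+Ls_0/\sqrt N)=o(\sqrt{\log N})=o(\tau)$. Constructions (iii) and (iv) prove Part 2. Scale invariance was used only in (ii) and (iv), which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}

Let $Z_m$ denote the errors before corruption, let $e_m=\ip{Z_m}J/\ip DJ$, and put $t=s^{-1/2}$ and $\gamma=(1/2-\eta)/2$. Call a site good if it is not replaced, $|e_m|\le t$ and $|\ip{Z_m}{X_0}|\le t\|D\|_F$. Each inequality fails with probability $O(1/s)$, by Chebyshev's inequality. By Markov's inequality, at least $(1/2+\gamma)M$ sites are good with probability tending to one.

Every good site satisfies $\ip DJ\ip{V_m}{X_0}\ge\|D\|_F(1-t)/(1+t)$. Since $X_0$ is feasible, at least $M/2$ sites satisfy this inequality with $\widetilde D_{\rm med}$ in place of $X_0$. At least $\gamma M$ of them are good, and for these
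\[
\ip{D+Z_m}{\widetilde D_{\rm med}}\ge\frac{(1-t)^2}{1+t}\|D\|_F\ge(1-3t)\|D\|_F.
\]
Averaging over these sites gives
\[
1-\cos\angle(\widetilde D_{\rm med},D)\le3t+\frac\Psi{\gamma\|D\|_F},\qquad \Psi=\sup_X\frac1M\sum_{m=1}^M|\ip{Z_m}X|,
\]
where the supremum is over unit matrices of rank at most $K$. Let $\xi_m$ be independent random signs. The symmetrization and contraction inequalities \cite[Chapter 11]{blm} give
\[
\E\Psi\le\sigma+4\,\E\Big\|\frac1M\sum_m\xi_mZ_m\Big\|_{(K)}.
\]
The signed average is $\sigma/\sqrt M$-sub-Gaussian, and its expected squared Frobenius norm is at most $\sigma^2\tau^2/M$. By (F3), $\E\Psi\le\sigma+C\sigma\min\{\tau,\sqrt N\}/\sqrt M=o(\|D\|_F)$. \qed

\subsection{Proof of Proposition \ref{prop:font}}

Take $\sigma=1$. The symmetric matrices with zero diagonal that are orthogonal to $D$ form a space of dimension $n=N(N-1)/2-1$, and $n\ge\tau^2$ for $N\ge4$. Let $(O_1,O_2)$ be a uniformly random orthonormal pair in this space. Independently, draw independent pairs $(\xi_m,\zeta_m)$ equal to $(1,0)$ with probability $4/9$ and to each of $(-4/5,\pm3/5)$ with probability $5/18$. These are centered unit vectors, and
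\[
\E\xi_m^2=\tfrac45,\qquad\E\zeta_m^2=\tfrac15,\qquad\E\xi_m\zeta_m=0,\qquad\E|\xi_m|=\tfrac89,\qquad\E\xi_m|\xi_m|=\tfrac4{45}.
\]
Set $Z_m=\tau(\xi_mO_1+\zeta_mO_2)$. Each $Z_m$ is uniform on the sphere of radius $\tau$, and hence $\tau/\sqrt n$-sub-Gaussian. Distinct errors are uncorrelated, so $\rho\le1$.

All the $w_m$ equal $s/\sqrt{s^2+\tau^2}$, and
\[
G=\frac{s^2\mathbf 1\mathbf 1^\top+\tau^2\xi\xi^\top+\tau^2\zeta\zeta^\top}{s^2+\tau^2}.
\]
As $s\ll\tau$, the matrix $G/M$ is within $o(1)$ of $(\xi\xi^\top+\zeta\zeta^\top)/M$ in operator norm. By the law of large numbers, $\|\xi\|_2^2/M\to4/5$, $\|\zeta\|_2^2/M\to1/5$ and $\xi^\top\zeta/M\to0$ in probability. The leading eigenvector of $G$ is therefore within $o_P(1)$ of $\pm\xi/\|\xi\|_2$, and $\|u-|\xi|/\|\xi\|_2\|_2=o_P(1)$. It follows that $\cos\angle(u,w)\to(8/9)/\sqrt{4/5}=4\sqrt5/9$.

The matrix $\sqrt{s^2+\tau^2}\,\widetilde D_{\rm FONT}$ has component $s\sum_mu_m\le s\sqrt M$ along $X_0$. Its component along $O_1$ is
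\[
\tau\sum_mu_m\xi_m=\tau\sqrt M\Big(\frac{4/45}{\sqrt{4/5}}+o_P(1)\Big).
\]
Hence $\cos\angle(\widetilde D_{\rm FONT},D)=O_P(s/\tau)=o_P(1)$. \qed

\end{document}
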